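# Reinforcement Learning with Sum Segment Feedback under Generalized Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. (2026) showed that with linear rewards and known transitions, the optimal regret under sum segment feedback is $\widetilde\Theta(d\sqrt{HK})$ for every number of segments $m$. We show that this conclusion fails once rewards pass through a smooth, well-conditioned link function. Let $\ell=H/m$ be the segment length. For the sigmoid and a broad class of other S-shaped links, every algorithm suffers linear regret for $d^{\Omega(\min\{\ell,d^{1/24}\})}$ steps. For rational links we give a matching $d^{O(\ell)}$ upper bound. For an arctangent link within $1/(12H^2)$ of the identity, odd $\ell\le\sqrt d$ and large $K$, the minimax regret is $\sqrt{\binom{d+\ell}{\ell}HK}$ up to a factor $\widetilde O(\sqrt{dH})$. For every non-polynomial link, a superpolynomial lower bound holds even if the exact rewards of each segment are revealed without their order. Finally, one random cut per episode restores polynomial regret.

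## 1 Introduction

In reinforcement learning (RL) with segment feedback, an episode of $H$ steps is cut into $m$ pieces, and each piece receives one reward signal. Du et al. (2025) analyzed this model for tabular Markov decision processes (MDPs), and Liu et al. (2026) for linear MDPs. Both found a sharp contrast between two feedback types. Binary feedback costs a factor exponential in $\ell=H/m$, because the sigmoid saturates on long segments. Under sum feedback, their regret bounds hardly depend on $\ell$.

The second finding suggests that one sum per trajectory is all that is worth collecting. With known transitions, its proof (Liu et al., 2026, Theorem 3) uses no structure of the dynamics. It does use that a sum of linear rewards is linear. Generalized linear rewards $g(\psi^\top\theta^*)$ lack this property, although with per-step feedback they are about as easy to learn as linear ones. We therefore ask: *how does the regret under sum feedback depend on the segment length when the link $g$ is smooth but not linear?*

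Three difficulties arise. (i) The known hard instance for aggregated generalized linear rewards (Chen et al., 2025) hides the best action in the flat part of a ReLU. A nonconstant analytic function has no flat part. (ii) Cancelling many Taylor coefficients of a smooth link also shrinks the reward gap, whereas linear regret needs a constant gap. (iii) The rewards in a segment all have weight one, so the cancellation cannot use freely chosen coefficients.

Our contributions, summarized in Table 1, are as follows.

1. We prove that the regret stays linear for a number of steps exponential in $\ell$. The base of the exponential is a power of $d$, and no saturation is involved.
2. We give an algorithm showing that an exponent linear in $\ell$ is correct for rational S-shaped links. For the arctangent link we also determine its leading constant.
3. We show that polynomial links are the only ones that admit polynomial regret for all $m$. This lower bound also covers counts of logistic binary labels.
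4. We show that two segments with a random boundary can be exponentially better than every fixed partition into $m$ segments.

**Table 1: Summary of results.** Transitions are known, and the bounds of Liu et al. and Theorem 3 are shown for large $K$.

| Result | Segmentation | Link | Regret |
|---|---|---|---|
| Liu et al. (2026) | Equal-length | Identity | $\widetilde\Theta(d\sqrt{HK})$ |
| Theorem 1(a) | $\ell=1$ | Any | $\widetilde O(dH\sqrt K)$ |
| Theorem 1(c) | Equal-length | Rational | $d^{O(\ell)}\,\widetilde O(H\sqrt K)$ |
| Theorem 1(d) | Equal-length | Arctangent | $\widetilde O\big(H\sqrt{d\binom{d+\ell}{\ell}K}\big)$ |
| Theorem 2 | Equal-length, $\ell\ge2$ | S-shaped | $\Omega(HK)$ for $d^{\Omega(\min\{\ell,d^{1/24}\})}$ steps |
| Theorem 3 | Equal-length, $\ell$ odd | S-shaped | $\Omega\big(\sqrt{\binom{d-1}{\ell}HK}\big)$ |
| Theorem 4 | Equal-length, $\ell$ fixed | Non-polynomial | Linear for $d^{\Omega(\log\ell)}$ steps |
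| Theorem 6 | One random cut | Any | $\widetilde O(dH^2\sqrt K)$ |

## 2 Related Work

### 2.1 RL with Sparse Feedback

Efroni et al. (2021) gave regret bounds for trajectory sums in tabular MDPs, and Cassel et al. (2024) did so in linear MDPs. For general reward classes, Jia et al. (2025) and Chen et al. (2025) showed that trajectory feedback suffices under state-action coverage conditions.

The closest earlier result is the separation of Chen et al. (2025). They give a known MDP with $H=2$ and generalized linear rewards in which trajectory feedback requires $e^{\Omega(d)}$ episodes, by a reduction from ReLU bandits (Dong et al., 2021; Li et al., 2022). Theorem 1 shows that no such two-step example exists for the sigmoid or for a rational link. Our lower bounds show that these links are hard nevertheless, at a rate set by the segment length.

### 2.2 Bandits and RL with Nonlinear Function Approximation

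With per-step feedback, generalized linear rewards admit polynomial regret when the slope of the link is bounded below (Filippi et al., 2010; Russo and Van Roy, 2013). Nearly flat links can have exponential eluder dimension (Bakhtiari et al., 2026), but our assumptions exclude them. Huang et al. (2021) proved a lower bound of order $\sqrt{d^pT}$ for polynomial bandits of degree $p$. Theorem 3 shows that the segment length plays the role of this degree for one fixed link.

Several of our tools are borrowed. Nearly orthogonal packings are standard in lower bounds (Lattimore et al., 2020). Lemma D.1 is a perturbation of the classical equal-weight Chebyshev quadrature, and the parity construction in Theorem 4 builds on Prouhet's construction of sets with equal power sums. Our algorithm is an instance of Estimation-to-Decisions (Foster et al., 2021). Its analysis uses exponential weights as in Zhang (2022) and the rank argument of Russo and Van Roy (2016).

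## 3 Problem Formulation

### 3.1 Episodic MDPs with Generalized Linear Rewards

The state and action spaces are finite but arbitrarily large. The initial distribution, the transition kernels and a feature map $\psi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\psi\|_2\le1$ are known, and $d\ge2$. We use the normalization of Liu et al. (2026) with $r_{\max}=1$:
$$\Theta=\{\theta:\ \|\theta\|_2\le\sqrt d,\ \ |\psi(s,a)^\top\theta|\le1\text{ for all }(s,a)\}.$$

**Assumption 1.** The mean reward is $r_{\theta^*}(s,a)=g(\psi(s,a)^\top\theta^*)$ for an unknown $\theta^*\in\Theta$. The link $g:[-1,1]\to[-1,1]$ is known and satisfies $1/6\le g'\le1$.

We do not assume that the transition kernels have low rank. We call $g$ **$B$-S-shaped** if on $(-1,1)$,
$$g(u)=g(0)+\sum_{p\text{ odd}}g_pu^p,\qquad B^{-p}\le|g_p|\le1\ \text{ for all odd }p.$$
The following links satisfy this condition and Assumption 1.

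- The sigmoid $\operatorname{sig}(u)=1/(1+e^{-u})$, with $B=5$. Indeed, $\operatorname{sig}(u)-\frac12=\sum_{j\ge1\text{ odd}}2u/(u^2+j^2\pi^2)$, so $2\pi^{-p-1}\le|g_p|\le\frac14$.
- Its rational approximant $\frac12+3u/(12+u^2)$, with $B=5$.
- The arctangent link $\eta^{-1}\arctan(\eta u)$ for $0<\eta\le1$, with $B=2/\eta$. It is within $\eta^2/3$ of the identity.

### 3.2 Sum Segment Feedback

In episode $k$, the agent selects a policy $\pi^k$ from the set $\Pi$ of deterministic Markov policies, possibly at random, and observes the trajectory. The trajectory is split into segments $\tau_1^k,\dots,\tau_m^k$ of length $\ell=H/m$. Write $r_\theta(\tau)=\sum_{(s,a)\in\tau}r_\theta(s,a)$.

For each segment the agent observes $R_i^k$, which is $r_{\theta^*}(\tau_i^k)$ plus the sum of the per-step noises in that segment. Given the past and the trajectory, these noises are independent, centered and 1-sub-Gaussian.

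### 3.3 Learning Objective

Let $V_\theta^\pi$ be the expected return of $\pi$, let $\pi_\theta$ be an optimal policy, and let $V_\theta^*$ be its value. The regret is $\mathcal R(K)=\sum_{k\le K}(V_{\theta^*}^*-V_{\theta^*}^{\pi^k})$. The minimax regret is
$$\mathcal R_g^*(K)=\sup_{\text{MDP},\,\psi}\ \inf_{\text{algorithm}}\ \sup_{\theta^*,\,\text{noise}}\mathbb E[\mathcal R(K)].$$
Throughout, $\Lambda=1+d\log(1+2\sqrt dK)$.

## 4 Equal-length Segment Feedback with Known Transitions

### 4.1 Algorithm Seg-E2D and Regret Upper Bound

Let $\mathcal F\subset\Theta$ be a $1/K$-net with $|\mathcal F|\le(1+2\sqrt dK)^d$, and define
$$Q_\pi(\theta,\bar\theta)=\mathbb E_\pi\sum_{i=1}^m\big(r_\theta(\tau_i)-r_{\bar\theta}(\tau_i)\big)^2 .$$

**Algorithm 1 (Seg-E2D).** The inputs are $\gamma>0$ and $\lambda=1/(4H\ell)$. For $k=1,\dots,K$:

1. Form the distribution $w_k(\bar\theta)\propto\exp\big(-\lambda\sum_{k'<k}\sum_i(R_i^{k'}-r_{\bar\theta}(\tau_i^{k'}))^2\big)$ on $\mathcal F$.
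2. Find a distribution $p_k$ on $\Pi$ that minimizes
$$\sup_{\theta\in\Theta}\ \mathbb E_{\pi\sim p_k,\ \bar\theta\sim w_k}\big[V_\theta^*-V_\theta^\pi-\gamma Q_\pi(\theta,\bar\theta)\big].$$
3. Play $\pi^k\sim p_k$ and record the feedback.

We make no claim of computational efficiency.

**Theorem 1.** *Under Assumption 1, Algorithm 1 with a suitable $\gamma$ satisfies*
$$\mathbb E[\mathcal R(K)]\le8AH\sqrt{DK\Lambda}$$
*in each of the following cases.*

- *(a) $\ell=1$, with $D=d$ and $A=6$.*
- *(b) $g$ is a polynomial of degree $\beta$, with $D=\binom{d+\beta}{\beta}$ and $A=1$.*
- *(c) $g=U/W$ for polynomials of degree at most $\beta$ such that $1\le W\le A_0$ on $[-1,1]$, with $D=\binom{d+\beta\ell}{\beta\ell}$ and $A=A_0^\ell$.*
- *(d) $g$ is the arctangent link and $\eta\le1/(2\ell)$, with $D=\binom{d+\ell}{\ell}$ and $A=3/2$.*

*For the sigmoid and any integer $p\ge7\max\{\ell,(\ell^2d)^{1/3}\}$, the bound holds with $D=\binom{d+p}{p}$, $A=2^\ell$ and an extra term $2^{1-p}HK$.*

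The proof, in Appendix A, clears the denominators in a sum of $\ell$ rewards. This leaves a polynomial of degree $O(\ell)$ in $\theta$. We show next that the resulting cost is unavoidable.

### 4.2 Regret Lower Bounds

**Theorem 2.** *Let $g$ be $B$-S-shaped and satisfy Assumption 1, and let $q$ be an integer with $1\le q\le\ell/2$. If*
$$HK\le\Big(\frac{10^{-8}\,d^{1/3}}{B^2q^7\log d}\Big)^q,$$
*then $\mathcal R_g^*(K)\ge HK/96$.*

Take $q=\lfloor\min\{\ell/2,d^{1/24}\}\rfloor$. For a fixed link and large $d$, the agent then loses a constant amount per step for $d^{\Omega(\min\{\ell,d^{1/24}\})}$ steps.

For a rational S-shaped link, $H\le d$ and $2\le\ell\le d^{1/24}$, Theorem 1(c) shows that this phase lasts $d^{\Theta(H/m)}$ steps. Thus *under sum feedback with a curved link, increasing the number of segments shortens learning exponentially.*

*Proof sketch.* At the start of each segment, the agent picks an arm $a$ from a nearly orthogonal family. Its correlation $z$ with the hidden arm $b$ equals $1$ if $a=b$, and is small otherwise. Half of the steps pay $g(z)$. These steps create a constant gap, but they also leak $z$ when the arm is wrong.

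To remove the leak, consider $w=z-z^3$. It vanishes on the correct arm and is small on wrong arms, so it can be multiplied by a large factor $L$ without leaving $[-1,1]$. On wrong arms, $g(z)$ is an analytic function of $w$. The remaining steps pay $g(L\xi_jw)$, with $\xi_1,\dots,\xi_q$ chosen to cancel that function to order $q$. Because $L$ is large, this can be done with equal weights. The leak almost disappears, and the gap is untouched. Appendix B.1 gives the full proof. ∎

The next result gives the exponent of $d$ in the $\sqrt K$ regime.

**Theorem 3.** *Let $g$ be S-shaped, let $q\le\ell$ be odd, and suppose that $N=\binom{d-1}{q}\ge4$. There is $\Delta_0>0$, depending only on $g$ and $q$, such that for all $K$,*
$$\mathcal R_g^*(K)\ge\min\Big\{\tfrac12\Delta_0Km,\ \tfrac18\sqrt{NHK}\Big\}.$$

Consider the arctangent link with $\eta=1/(2H)$, which is within $1/(12H^2)$ of the identity. For odd $\ell$ with $\binom{d-1}{\ell}\ge4$ and large $K$,
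$$\frac18\sqrt{\binom{d-1}{\ell}HK}\ \le\ \mathcal R_g^*(K)\ \le\ 12H\sqrt{\binom{d+\ell}{\ell}K\Lambda}.$$
When $\ell\le\sqrt d$, the two sides differ by $\widetilde O(\sqrt{dH})$.

## 5 Unordered and Counted Feedback

Theorems 2 and 3 use Gaussian noise. Another natural model combines the two feedback types of Liu et al. (2026). Each step produces a $\operatorname{Bernoulli}(\operatorname{sig}(\psi^\top\theta^*))$ reward, and the agent sees the number of ones in each segment. The distribution of this count carries more information than its mean, so a separate argument is needed.

We give the agent even more. Under **unordered feedback**, it observes the multiset of exact mean rewards in each segment. From this it can simulate both counts and Gaussian sums.

**Theorem 4.** *Suppose that $g$ satisfies Assumption 1 and is not a polynomial of degree less than $q$, where $2^{2q-1}\le\ell$ and $d\ge2q+1$. Let $N=\lfloor(d-1)/q\rfloor^q$. There are $\Delta>0$, depending only on $g$ and $q$, and an MDP on which every algorithm with unordered feedback satisfies, for some $\theta^*$,*
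$$\mathbb E[\mathcal R(K)]\ge\tfrac12\Delta\min\{Km,\lfloor N/2\rfloor\}.$$

**Corollary 5.** *Under Assumption 1, there are constants $C,c>0$ with $\mathcal R_g^*(K)\le C(dH)^CK^{1-c}$ for all $d,H,m,K$ if and only if $g$ is a polynomial.*

Here the rewards are observed without noise. The whole difficulty is to assign them to steps.

## 6 Variable Segment Feedback

Now let the agent choose the partition of each episode.

**Theorem 6.** *Suppose Assumption 1 holds and $H\ge2$. If every episode is cut once, at a uniformly random position, then Algorithm 1 with $\lambda=1/(4H^2)$, a suitable $\gamma$, and $Q_\pi$ averaged over the cut satisfies*
$$\mathbb E[\mathcal R(K)]\le96H^2\sqrt{dK\Lambda}.$$
*In contrast, under the conditions of Theorem 2, every partition into at most $m$ segments that is fixed across episodes has minimax regret at least $\ell K/96$.*

The hard instances depend on cancellation inside a segment, and a moving boundary exposes the cancelling terms. The cut need not depend on the features.

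## 7 Conclusion and Future Work

Insensitivity to granularity under sum feedback does not extend from linear to smooth generalized linear rewards. For S-shaped links, the segment length enters the exponent of the dimension.

Three limitations remain. Our matching upper bounds cover rational and arctangent links; for the sigmoid itself, we do not know whether $d^{O(\ell)}$ episodes suffice. For counted feedback, we do not know whether the exponent $\log\ell$ can be improved. Finally, our hard instances have deterministic transitions of high rank, so the lower bounds do not apply to the subclass of low-rank kernels.

## Appendix A Proofs of the Regret Upper Bounds

For a finitely supported distribution $\nu$ on $\Theta$, let $p_\nu$ be the law of $\pi_\theta$ when $\theta\sim\nu$. With $\theta\sim\nu$ and $\pi\sim p_\nu$ independent, define
$$\Delta(\nu)=\mathbb E[V_\theta^*-V_\theta^\pi],\qquad I(\nu,\bar\theta)=\mathbb E[Q_\pi(\theta,\bar\theta)].$$

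**Lemma A.1.** *Suppose that all segments have length at most $\ell$, and that $\Delta(\nu)\le\sqrt{\Gamma I(\nu,\bar\theta)}+b$ for all $\nu$ and all $\bar\theta\in\Theta$. Then Algorithm 1 with $\gamma=\sqrt{\Gamma K/(64H\ell\Lambda)}$ has expected regret at most $4\sqrt{\Gamma H\ell K\Lambda}+bK$.*

*Proof.* Since $\Pi$ is finite, the minimax theorem bounds the value in Step 2 by
$$\sup_\nu\ \mathbb E_{\bar\theta\sim w_k}[\Delta(\nu)-\gamma I(\nu,\bar\theta)]\le\frac{\Gamma}{4\gamma}+b.$$
Hence the expected regret is at most $K\Gamma/(4\gamma)+bK+\gamma\,\mathrm{Est}$, where
$$\mathrm{Est}=\sum_k\mathbb E\,\mathbb E_{\bar\theta\sim w_k}Q_{\pi^k}(\theta^*,\bar\theta).$$

To bound Est, fix $k$ and $\bar\theta$. Let $e_i=r_{\bar\theta}(\tau_i^k)-r_{\theta^*}(\tau_i^k)$, let $\varepsilon_i$ be the noise of segment $i$, and put $S=\sum_ie_i^2\le4H\ell$. The excess squared loss of $\bar\theta$ over $\theta^*$ is $L_k(\bar\theta)=S-2\sum_ie_i\varepsilon_i$. Given the past and the segments,
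$$\mathbb E\,e^{-\lambda L_k(\bar\theta)}\le e^{-\lambda S+2\lambda^2\ell S}\le e^{-\lambda S/2}\le1-\lambda S/4.$$

Let $Z_k=|\mathcal F|^{-1}\sum_{\bar\theta\in\mathcal F}\exp(-\lambda\sum_{k'\le k}L_{k'}(\bar\theta))$. Then $Z_k/Z_{k-1}=\mathbb E_{\bar\theta\sim w_k}e^{-\lambda L_k(\bar\theta)}$, so $\log x\le x-1$ gives $\mathbb E\log Z_K\le-\lambda\,\mathrm{Est}/4$.

Keeping only the net point nearest to $\theta^*$ gives $\mathbb E\log Z_K\ge-\log|\mathcal F|-\lambda H\ell/K\ge-\Lambda$. Thus $\mathrm{Est}\le16H\ell\Lambda$, and the choice of $\gamma$ finishes the proof. ∎

**Lemma A.2.** *Fix $\bar\theta$ and let $e(\theta,\tau)=r_\theta(\tau)-r_{\bar\theta}(\tau)$. Suppose that a matrix $M(\theta,\tau)$ of rank at most $D$ satisfies $|e|-\epsilon\le|M|\le A|e|+\epsilon$, where $A,D\ge1$. Then*
$$\Delta(\nu)\le2A\sqrt{mD\,I(\nu,\bar\theta)}+2m\epsilon\sqrt D.$$

*Proof.* Write $I=I(\nu,\bar\theta)$. Since $\pi_\theta$ and $\pi$ have the same law,
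$$\Delta(\nu)=\mathbb E[V_\theta^{\pi_\theta}-V_{\bar\theta}^{\pi_\theta}]-\mathbb E[V_\theta^\pi-V_{\bar\theta}^\pi].$$
By Cauchy–Schwarz, the second expectation is at most $\sqrt{mI}$ in absolute value.

The first equals $\int e\,d\omega$, where $\omega(\theta,\tau)=\nu(\theta)\sum_i\Pr_{\pi_\theta}(\tau_i=\tau)$. The marginals $\omega_1,\omega_2$ of $\omega$ have mass $m$, and $\iint e^2\,d\omega_1d\omega_2=mI$. Lemma D.2 and the triangle inequality give
$$\int|e|\,d\omega\le m\epsilon+\sqrt D\,(A\sqrt{mI}+m\epsilon).\qquad∎$$

*Proof of Theorem 1.* The two lemmas give expected regret at most $8AH\sqrt{DK\Lambda}+2Km\epsilon\sqrt D$, so it remains to construct $M$. Let $u_1,\dots,u_\ell$ be the values of $\psi^\top\theta$ along $\tau$. If each $M(\cdot,\tau)$ is a polynomial of degree at most $p$ in $\theta$, then $M$ has rank at most $\binom{d+p}{p}$. In cases (a)–(d) we have $\epsilon=0$.

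(a) Take $M=\psi^\top(\theta-\bar\theta)$ and use $1/6\le g'\le1$.

(b) Take $M=e$.

(c) Take $M=e\prod_jW(u_j)$, which has degree at most $\beta\ell$.

(d) Take
$$M=\frac6{5\eta}\operatorname{Im}\Big(\exp(-\mathrm i\eta r_{\bar\theta}(\tau))\prod_j(1+\mathrm i\eta u_j)\Big)=\frac{6\sin(\eta e)}{5\eta}\prod_j\sqrt{1+\eta^2u_j^2}.$$
It has degree at most $\ell$. Since $|\eta e|\le1$ and the last product lies in $[1,\exp(1/8)]$, we have $|e|\le|M|\le\frac32|e|$.

For the sigmoid, let $E(\theta)=e(\theta,\tau)\prod_j\cosh(u_j/2)$, so that $|e|\le|E|\le2^\ell|e|$. Because $\operatorname{sig}(u)-\frac12=\frac12\tanh(u/2)$, the function $E$ is entire. It satisfies $|E(\zeta\theta)|\le\ell\exp(\ell|\zeta|/2)$ for $\zeta\in\mathbb C$ and $\theta\in\Theta$.

Let $M$ be its Taylor polynomial of degree $p$. Cauchy's estimate on $|\zeta|=2p/\ell$ gives $|E-M|\le\epsilon:=\ell(\mathrm e\ell/(2p))^p$. Using $D\le(\mathrm e(d+p)/p)^p$ and the condition on $p$,
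$$\epsilon^2D\le\ell^2\Big(\frac{\mathrm e^3\ell^2(d+p)}{4p^3}\Big)^p\le\ell^24^{-p}.$$
Hence $2Km\epsilon\sqrt D\le2^{1-p}HK$. ∎

## Appendix B Proofs of the Regret Lower Bounds

All our instances are **segment bandits**. Each arm $a$ has feature vectors $x_{a,1},\dots,x_{a,\ell}$. Every segment starts in a state $s_0$, where the agent picks an arm $a$, with $\psi(s_0,a)=x_{a,1}$. The process then visits $(a,2),\dots,(a,\ell)$ and returns to $s_0$. At $(a,j)$ all actions have feature $x_{a,j}$ and the same effect. Unspecified features and coordinates are zero.

An algorithm for this MDP is a bandit algorithm with $T=Km$ pulls. Adding a known constant to $g$ changes neither regret nor information, so we assume $g(0)=0$.

**Lemma B.1.** *Consider a segment bandit with $N\ge4$ arms and $\mathcal N(0,1)$ noise at each step. Suppose that for each arm $b$ there is $\theta_b\in\Theta$ under which $b$ has mean $\mu$ and all other arms have mean in $[-\epsilon,\epsilon]$, where $\epsilon<\mu$. If $T(\mu^2/N+\epsilon^2)\le\ell/4$, then every algorithm has expected regret at least $T(\mu-\epsilon)/2$ under some $\theta_b$.*

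*Proof.* Let $\mathbb P_b$ be the law of the history under $\theta_b$, and $\mathbb P_0$ its law when all means are zero. Let $n_b$ count the pulls of $b$. Each pull has noise variance $\ell$, so the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le\frac{\mu^2\,\mathbb E_0n_b+\epsilon^2T}{2\ell}.$$
The average over $b$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence the average of $\mathbb E_bn_b$ is at most $T/N+T/4\le T/2$. Every pull of another arm costs at least $\mu-\epsilon$. ∎

### B.1 Proof of Theorem 2

**Parameters.** Let $X$ be the base of the power in the hypothesis. Since $HK\ge2$, we have $X>1$, and so $d^{1/3}>10^7$. Let $n$ be the largest integer with $n+n^3\le d$. Then $d^{1/3}/2\le n\le d^{1/3}$. Put
$$L=48Bq^3,\qquad\delta=\sqrt{4q\log n/n},\qquad N=n^q,\qquad Y=(L\delta)^{-2}.$$
Then $Y=n/(9216B^2q^7\log n)\ge10^4X$. Consequently,
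$$L\delta\le1/100,\qquad N\ge Y^q\ge2HK.\tag{1}$$

**Arms.** For independent uniform $a,b\in\{\pm1\}^n$, Hoeffding's inequality gives $\Pr(|a^\top b|>n\delta)\le2N^{-2}$. By a union bound, there are $N$ sign vectors whose correlations $z=a^\top b/n$ satisfy $|z|\le\delta$ whenever $a\ne b$. These are the arms.

Let $\theta_b=(b,b^{\otimes3})$, which has norm at most $\sqrt d$. For $\xi\in[-1,1]$ we use the features
$$(a/n,\,0)\qquad\text{and}\qquad L\xi\,(a/n,\,-a^{\otimes3}/n^3).$$
Their norms are at most $L\sqrt{2/n}\le L\delta\le1$. Their inner products with $\theta_b$ are $z$ and $L\xi(z-z^3)$. The latter is zero if $a=b$ and at most $L\delta$ in absolute value otherwise. Hence $\theta_b\in\Theta$.

**Cancellation.** By Rouché's theorem, for complex $|w|<3/8$ the equation $z-z^3=w$ has exactly one root $\varphi(w)$ in $|z|<1/2$. The function $\varphi$ is analytic and odd. Since $|g_p|\le1$, the function
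$$G(w)=g(\varphi(w))=\sum_{p\text{ odd}}G_pw^p$$
is bounded by $1$ on this disc. Cauchy's estimate gives $|G_p|\le4^p$.

For odd $p\le q$, set $y_p=-qG_p/(g_pL^p)$. Then
$$|y_p|\le q(4B/L)^p\le(12q^2)^{-p}.$$
Lemma D.1 gives $\xi_1,\dots,\xi_q\in(-1,1)$ with $\sum_j\xi_j^p=y_p$ for all odd $p\le q$.

Form a block of $2q$ steps, with $q$ steps of the first feature type and one step of the second type for each $\xi_j$. Its total mean reward is
$$f(z)=q\,g(z)+\sum_{j=1}^qg\big(L\xi_j(z-z^3)\big).$$
We have $f(1)=q\,g(1)$. For real $|z|\le\delta$, the number $w=z-z^3$ satisfies $|w|\le\delta$ and $\varphi(w)=z$. Therefore
$$f(z)=\sum_{p\text{ odd}}\Big(qG_p+g_pL^p\sum_j\xi_j^p\Big)w^p.$$
All terms with $p\le q$ vanish, so
$$|f(z)|\le2q\sum_{p>q}(L\delta)^p\le4q(L\delta)^{q+1}\le\frac q{25}Y^{-q/2}.$$

**Regret.** Repeat the block $J=\lfloor\ell/(2q)\rfloor$ times in each segment, so that $\ell/4\le Jq\le\ell/2$. Since $1/6\le g(1)\le1$, the correct arm has mean $\mu=Jq\,g(1)\in[\ell/24,\ell/2]$. Every other arm has mean at most $\epsilon=JqY^{-q/2}/25\le\mu/2$ in absolute value. By (1),
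$$T\Big(\frac{\mu^2}N+\epsilon^2\Big)\le\frac\ell4\cdot2HK\,Y^{-q}\le\frac\ell4.$$
Lemma B.1 gives expected regret at least $T\mu/4\ge HK/96$. ∎

### B.2 Proof of Theorem 3

Write $q=2\kappa+1$. The arms are the $q$-element subsets of $[d-1]$. Let $\theta_b=(\mathbf 1_b,1)$, and for $j\le q$ let
$$x_{a,j}=\alpha\xi_j(\mathbf 1_a,-\kappa),\qquad|\xi_j|\le1,\qquad0<\alpha\le\frac1{2(\kappa+1)}.$$
Then $\|\theta_b\|_2\le\sqrt d$. Both $\|x_{a,j}\|_2$ and $|x_{a,j}^\top\theta_b|$ are at most $\alpha(\kappa+1)\le1/2$.

The mean of arm $a$ under $\theta_b$ is
$$f(t)=\sum_jg(\alpha\xi_jt),\qquad t=|a\cap b|-\kappa.$$
Here $t=\kappa+1$ if $a=b$, and $t\in\{-\kappa,\dots,\kappa\}$ otherwise. We choose the $\xi_j$ so that the odd function $f$ vanishes at $1,\dots,\kappa$. All constants below depend only on $g$ and $q$.

For $v\in[-1,1]^\kappa$, let $P_v(t)=\sum_{p\text{ odd}}P_{v,p}t^p$ be the unique monic odd polynomial of degree $q$ with $P_v(i)=v_i$ for $i=1,\dots,\kappa$. It is affine in $v$. Also $P_0(t)=\prod_{|i|\le\kappa}(t-i)$, so $P_0(\kappa+1)=q!$.

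Choose $c_0>0$ so small that $y_p=c_0P_{v,p}\alpha^{q-p}/g_p$ satisfies the hypothesis of Lemma D.1 for all $v$ and $\alpha$. With the resulting nodes $\xi_j$, the Taylor series of $g$ gives
$$f(t)=c_0\alpha^q\big(P_v(t)+E_v(t)\big),\qquad|E_v(t)|\le C\alpha^2\ \text{ for }|t|\le\kappa+1,$$
where $E_v(t)$ is continuous in $v$.

For small $\alpha$, the map $v\mapsto-(E_v(1),\dots,E_v(\kappa))$ sends the cube into itself. By Brouwer's theorem it has a fixed point; for $\kappa=0$ nothing is needed. At this point $f(1)=\dots=f(\kappa)=0$ and $\|v\|_\infty\le C\alpha^2$. Hence
$$f(\kappa+1)=c_0\alpha^q\big(q!+O(\alpha^2)\big).$$

So there is $\Delta_0>0$ such that, for every $\Delta\in(0,\Delta_0]$, some $\alpha$ gives the correct arm a mean $\mu\in[\Delta,2\Delta]$ and all other arms mean zero. Take $\Delta=\min\{\Delta_0,\sqrt{N\ell/(16T)}\}$. Lemma B.1 with $\epsilon=0$ gives expected regret at least $T\Delta/2$, which is the stated bound. ∎

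## Appendix C Proofs for Unordered and Variable Segment Feedback

*Proof of Theorem 4.* A continuous function whose $q$-th finite differences all vanish on $(-1,1)$ is a polynomial of degree less than $q$. So $g$ has a nonzero $q$-th difference with all nodes in some $[-u_1,u_1]$, where $u_1<1$. A difference with step $h$ is a sum of translated differences with step $h/j$, for any integer $j\ge1$. The step can therefore be taken arbitrarily small. This gives $u_0$ and $\alpha>0$ with
$$|u_0|+q\alpha\le u_1,\qquad u_1^2+4q\alpha^2\le1,$$
$$D_0:=\sum_{\sigma\in\{\pm1\}^q}\Big(\prod_i\sigma_i\Big)\,g\Big(u_0+\alpha\sum_i\sigma_i\Big)\ne0.$$
Let $\varsigma$ be the sign of $D_0$. Let $\mathcal M_\pm$ be the multiset of values $g(u_0+\alpha\sum_i\sigma_i)$ over all $\sigma$ with $\prod_i\sigma_i=\pm1$.

The arms are the elements of $[n]^q$, where $n=\lfloor(d-1)/q\rfloor$. Let $\theta_b=(\mathbf e_{b_1},\dots,\mathbf e_{b_q},1)$, and put $\chi_i=2\cdot\mathbf 1\{a_i=b_i\}-1$. For every $S\subseteq[q]$ and every $\sigma$ with $\prod_i\sigma_i=\varsigma$, arm $a$ has one step with
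$$x^\top\theta_b=u_0+\alpha\sum_{i\in S}\sigma_i\chi_i+\alpha\sum_{i\notin S}\sigma_i.$$
This is realized by the feature $x$ with blocks $2\alpha\sigma_i\mathbf e_{a_i}$ for $i\in S$ and last coordinate $u_0-\alpha\sum_{i\in S}\sigma_i+\alpha\sum_{i\notin S}\sigma_i$. Its norm is at most $1$, and $\theta_b\in\Theta$. There are $2^{2q-1}\le\ell$ such steps.

For fixed $S$, these steps produce the multiset $\mathcal M_\varsigma$ if $\prod_{i\in S}\chi_i=1$, and $\mathcal M_{-\varsigma}$ otherwise. If $a=b$, all $2^q$ sets $S$ produce $\mathcal M_\varsigma$. If $a\ne b$, exactly half do. Thus all wrong arms give the same feedback, whatever $b$ is, and each loses $\Delta=2^{q-1}|D_0|$.

Run the algorithm on this fixed feedback for $T'=\min\{Km,\lfloor N/2\rfloor\}$ pulls. Some $b$ is pulled with probability at most $T'/N\le1/2$. Under $\theta_b$, the real run agrees with this run until $b$ is first pulled. Hence the expected regret is at least $\Delta T'/2$. ∎

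*Proof of Corollary 5.* For polynomial $g$, use Theorem 1(b). Otherwise, fix $q>C/c$ and apply Theorem 4 with $m=1$, $H=2^{2q-1}$ and $K=\lfloor N/2\rfloor$. The claimed bound would imply $K^c=O(d^C)$ as $d\to\infty$. This is false because $K=\Theta(d^q)$. ∎

*Proof of Theorem 6.* Fix $\theta$, $\bar\theta$ and a trajectory. Let $e_h=r_\theta(s_h,a_h)-r_{\bar\theta}(s_h,a_h)$ and $E_t=\sum_{h\le t}e_h$. Since $e_h=E_h-E_{h-1}$,
$$\sum_{h=1}^He_h^2\le4\sum_{t=1}^{H-1}\big(E_t^2+(E_H-E_t)^2\big).$$
So $I(\nu,\bar\theta)$ for per-step feedback is at most $4H$ times its value $I$ for a random cut. Lemma A.2 with $m=H$, $D=d$ and $A=6$ then gives $\Delta(\nu)\le24H\sqrt{dI}$. Lemma A.1, with segment length at most $H$, proves the first claim.

A fixed partition into at most $m$ segments has a segment of length $\ell'\ge\ell$. Place there the instance of Theorem 2 with horizon $\ell'$ and one segment, and give all other steps zero features. The expected regret is at least $\ell'K/96$. ∎

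## Appendix D Some Technical Tools

**Lemma D.1 (Prescribed odd power sums).** *Let $q\ge1$, and let real numbers $y_p$ satisfy $|y_p|\le(12q^2)^{-p}$ for all odd $p\le q$. There are $\xi_1<\dots<\xi_q$ in $(-1,1)$, depending continuously on $(y_p)$, such that $\sum_j\xi_j^p=y_p$ for all odd $p\le q$.*

*Proof.* Put $t=2\zeta/(1+\zeta^2)$ and
$$E(\zeta)=\exp\Big(-\sum_{p\le q\text{ odd}}\frac{y_pt^p}p\Big)=1+\sum_{i\ge1}c_i\zeta^i.$$
On $|\zeta|=q/(q+1)$ we have $|t|\le2q$. Thus the exponent has modulus at most $-\log(1-\frac1{6q})$, and $|E-1|\le\frac1{5q}$. Cauchy's estimate gives $|c_i|\le\frac{\mathrm e}{5q}$ for $i\le q$, so $\sum_{i\le q}|c_i|<1$.

Let $T_j$ be the Chebyshev polynomials, and define
$$P(x)=T_q(x)+\sum_{i=1}^{q-1}c_iT_{q-i}(x)+\frac{c_q}2.$$
Since $|P-T_q|<1$ on $[-1,1]$, the polynomial $P$ alternates in sign at the $q+1$ extremal points of $T_q$. It therefore has $q$ simple roots $\xi_j\in(-1,1)$, which depend continuously on $(y_p)$.

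The leading coefficient of $P$ is $2^{q-1}$, and $2T_j((\zeta+\zeta^{-1})/2)=\zeta^j+\zeta^{-j}$. Hence
$$(1+\zeta^2)^q\prod_j(1-\xi_jt)=2\zeta^qP\Big(\frac{\zeta+\zeta^{-1}}2\Big)=E(\zeta)+O(\zeta^{q+1}).$$
Take logarithms and keep the parts that are odd in $\zeta$. Since $t$ is odd in $\zeta$,
$$\sum_{p\le q\text{ odd}}\Big(\sum_j\xi_j^p-y_p\Big)\frac{t^p}p=O(\zeta^{q+1}).$$
As $t=2\zeta+O(\zeta^3)$, every coefficient on the left vanishes. ∎

**Lemma D.2 (Decoupling; cf. Russo and Van Roy, 2016).** *Let $\omega$ be a finitely supported measure on pairs $(\theta,\tau)$, with marginals $\omega_1,\omega_2$. If $M$ has rank at most $D$, then*
$$\int|M|\,d\omega\le\Big(D\iint M^2\,d\omega_1d\omega_2\Big)^{1/2}.$$

*Proof.* Write $M(\theta,\tau)=v_\theta^\top x_\tau$ in $\mathbb R^D$, and let $\Sigma=\int x_\tau x_\tau^\top d\omega_2$, with pseudoinverse $\Sigma^+$. On the support of $\omega$, the vector $x_\tau$ lies in the range of $\Sigma$, so $|M|\le\|v_\theta\|_\Sigma\|x_\tau\|_{\Sigma^+}$. Apply Cauchy–Schwarz, using $\int\|v_\theta\|_\Sigma^2\,d\omega_1=\iint M^2\,d\omega_1d\omega_2$ and $\int\|x_\tau\|_{\Sigma^+}^2\,d\omega_2\le D$. ∎
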